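# A Polynomial-Time Bicriteria Approximation Scheme for Principal Curves With Bounded Turn in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The first principal component is the best-fitting curve of turn zero, and it can be computed efficiently in any dimension. We prove an approximate form of this fact for every fixed bound $K$ on the turn. Given $n$ arbitrary points of $R^d$, a deterministic algorithm finds a curve of turn at most $K+\epsilon$ whose mean squared distance to the points is at most $1+\epsilon$ times that of every curve of turn at most $K$. For fixed $K$ and $\epsilon$, the running time is polynomial in $n$, $d$, and the bit length of the data. When $d$ is part of the input, two limits hold unless P = NP. For no fixed $K>0$ can the time also be polynomial in $1/\epsilon$, and no scheme of this kind exists for curves of bounded length. We deduce a polynomial-time learning algorithm with the same two allowances.**

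***Index Terms*—Approximation scheme, bounded turn, computational complexity, curve fitting, learning, principal components, principal curves.**

## I. Introduction

Hastie and Stuetzle [1] proposed principal curves as nonlinear counterparts of the first principal component. Kégl *et al.* [2] redefined them as minimizers of mean squared distance under a bound on length. Sandilya and Kulkarni [3] bounded the total turn instead, which makes principal component analysis the case of turn zero. The learning theorems in [2] and [3], like the model selection results in [4], assume that the empirical distortion has been minimized globally. They give no efficient way of doing so. The methods used in practice [1], [2], [5], [6] are local searches with no guarantee relative to the global minimum; see also the discussion in [7].

The closest guarantees known to us are of three kinds.

- Exhaustive search over a net of curves gives a small additive error, in time exponential in a power of the inverse error. The manifold test of Fefferman, Mitter, and Narayanan [8] has a similar dependence. Such searches are most costly when the data lie close to a curve, which is the case of greatest interest.
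- A fixed number of lines or flats can be fitted with relative error $\epsilon$ in polynomial time in any dimension [9], [10]. These shapes are determined by a bounded number of points. A nearly optimal polygon of bounded turn may need order $n$ vertices, as data on a circular arc show.
- Shortest tours admit approximation schemes in fixed dimension [11], but not in high dimension unless P = NP [12]. Finding a tour of least turn, when that turn is not bounded in advance, is NP-hard even in the plane [13].

We show that, for fixed $K$ and $\epsilon$, a curve of turn at most $K+\epsilon$ can be found in polynomial time whose distortion is within a factor $1+\epsilon$ of the optimum for turn $K$. The degree of the polynomial does not depend on the dimension. Nothing is assumed about the data, and the competing curves may have any length, any number of vertices, and any self-intersections. To our knowledge, this is the first polynomial-time relative-error guarantee for nonlinear principal curves in arbitrary dimension.

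The choice of turn as the constraint is essential: the corresponding statement for length is false unless P = NP. We also show that the time cannot be polynomial in $1/\epsilon$ for any fixed $K>0$, again unless P = NP. The exponent of our algorithm is large, so these are results about complexity and not a practical method.

## II. Preliminaries and Notation

A curve $f$ is a continuous map from a closed interval into $R^d$. Constant curves are allowed. We write $\Delta(x,f)=\inf_t\|x-f(t)\|^2$, and $\Delta(f)=E[\Delta(X,f)]$ for a random vector $X$. Given data $x_1,\dots,x_n$, possibly with repetitions, let

$$S(f)=\sum_{k=1}^n\Delta(x_k,f).$$

The closed ball with center $z$ and radius $R$ is $B(z,R)$, and $B_R=B(0,R)$. Constants in $O(\cdot)$ and polynomials denoted by "poly" are absolute unless stated otherwise.

**Definition 1:** A *polygon* is a piecewise-linear curve with finitely many vertices, equal consecutive vertices being merged. Its turn is the sum of the angles between consecutive edge vectors. The turn $\kappa(f)$ of a curve is the supremum of the turns of its inscribed polygons. We put

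$$S_K^*=\inf_{\kappa(f)\le K}S(f),\qquad \Delta_K^*=\inf_{\kappa(f)\le K}\Delta(f).$$

These infima range over all curves of turn at most $K$. In particular, they include the restricted classes for which existence is proved in [3].

Inscribing a polygon never increases turn, and the angle between two edges of a polygon is at most the turn between them [14]. By inscribing a polygon at nearly nearest points to the data, we see that $S_K^*$ is also the infimum over polygons. We will use the following elementary observation several times.

(P) Changing a vector $v$ by at most $t\|v\|$, where $t<1$, changes its direction by at most $\arcsin t\le 2t$. Changing the direction of one edge by $\psi$ changes the turn by at most $2\psi$.

**Lemma 1:** Let $f$ be a polygon with $\kappa(f)\le K$.

a) For any $\delta>0$, $f$ can be cut at no more than $K/\delta$ vertices into arcs of turn at most $\delta$.

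b) On an arc of turn at most 1, the arc length between two points is at most twice their distance.

c) The length of $f$ inside any ball of radius $R$ is at most $4(K+1)R$.

*Proof:* For a), cut at a vertex whenever including its angle would take the current arc above $\delta$. Each cut accounts for more than $\delta$ of turn. For b), projection onto the first edge direction has speed at least $\cos 1>1/2$. Part c) follows from a) with $\delta=1$ and b). □

## III. Computation of Principal Curves of Bounded Turn

Our main result is the following.

**Proposition 1:** There is a deterministic algorithm that, given $n\ge2$ points of $R^d$ with rational coordinates and rationals $K\ge0$ and $0<\epsilon\le1$, outputs a polygon $g$ with at most $n$ vertices such that

$$\kappa(g)\le K+\epsilon,\qquad S(g)\le(1+\epsilon)S_K^*. \tag{1}$$

Its running time is $n^{\mathrm{poly}((K+1)/\epsilon)}\,b^{O(1)}$, where $b$ is the bit length of the input. If $K$, $\epsilon$, and $d$ are all fixed, the bound on the turn can be replaced by $K+\zeta$, for any rational $\zeta>0$, in time polynomial in $b$ and $1/\zeta$.

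There are two difficulties. The first is that a grid of possible vertices has size exponential in $d$. We deal with it by forcing occasional edges of a good curve to join two data points. Each portion between such edges can then be rotated rigidly into a subspace determined by a few data points.

The second difficulty is that distant portions of a curve compete for the same data. We show that the curve can be drawn by a bounded number of pens, all moving forward while the data are read in one of polynomially many orders. The positions of the pens determine the distance to each data point accurately enough for dynamic programming.

Throughout this section, $\eta$ and $\zeta$ are rationals with $0<\zeta\le\eta\le1/30$. The first lemma uses the shifting technique of Hochbaum and Maass [15].

**Lemma 2:** Let $f$ be a polygon with $\kappa(f)\le K$. There is a polygon $g$ with

$$\kappa(g)\le(1+\eta)K,\qquad S(g)\le(1+3\eta)S(f)$$

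and a set of its edges, called anchors, with two properties. Each anchor joins two data points, and each run of consecutive nonanchor edges has $O((K+1)/\eta^2)$ edges.

*Proof:* We may assume that $f$ is not constant. Parametrize it by arc length on $[0,L]$. Let $f(s_k)$ be a nearest point to $x_k$, at distance $r_k$, and let $\kappa(a,b)$ be the sum of the angles at vertices in the open interval $(a,b)$. Call $(a,b)$ *flat* if

$$\kappa(a,b)\min(s_k-a,\,b-s_k)\le\eta r_k\quad\text{whenever }s_k\in(a,b).$$

Edges are flat, and so are subintervals of flat intervals. The linear interpolant of $f$ on $[a,b]$ has velocity within $\kappa(a,b)$ of $f'$. On a flat interval, interpolation therefore moves each $f(s_k)$ by at most $\eta r_k$.

Partition $[0,L]$ into as few flat intervals as possible, with endpoints $t_0<t_1<\cdots$. No interval $(t_{j-1},t_{j+1})$ is then flat. Call the intervals $W=(t_{6j},t_{6j+6})$ *windows*, and call a window *light* if $\kappa(W)\le\eta/4$. At most $4K/\eta$ windows are not light.

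Fix a light window $W$. It contains three disjoint nonflat intervals, so $\theta=\kappa(W)/\eta$ lies in $(0,1/4]$. Put

$$J_k=[s_k-r_k/\theta,\ s_k+r_k/\theta].$$

Every nonflat subinterval of $W$ contains some $J_k$. Hence $W$ contains three disjoint intervals of this form. Let $J_i$ be a shortest one among all those contained in $W$. It cannot meet all three, since it would then be longer than the middle one. By symmetry, we may suppose that some $J_j\subset W$ lies strictly to the right of $J_i$. Choose such a $J_j$ with the least right endpoint.

Let $U=[a,b]$ extend from the left endpoint of $J_i$ to the right endpoint of $J_j$. We claim that

$$\theta\min(s_k-a,\,b-s_k)\le3r_k\quad\text{whenever }s_k\in U. \tag{2}$$

This is clear if $J_k$ contains $a$ or $b$. Otherwise $J_k\subset(a,b)$. Then $J_k$ meets $J_i$ by the choice of $j$, and $r_k\ge r_i$ by the choice of $i$. Thus $\theta(s_k-a)\le2r_i+r_k\le3r_k$.

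Number the light windows consecutively, and let $M=\lceil36/\eta^2\rceil$. By Markov's inequality, we can select the windows in one residue class modulo $M$ so that

$$\sum_{W\text{ selected}}\kappa(W)\le\frac{2K}{M},\qquad \sum_{W\text{ selected}}\ \sum_{s_k\in W}r_k^2\le\frac{2S(f)}M.$$

Take as knots the parameters $a,s_i,s_j,b$ of every selected window, together with all $t_l$ outside the selected intervals $U$. Let $g_0$ interpolate $f$ linearly at these knots, so that $\kappa(g_0)\le K$. Obtain $g$ by replacing $f(s_i)$ and $f(s_j)$ with $x_i$ and $x_j$ in each selected window. The edges $[x_i,x_j]$ are the anchors. A run of nonanchor edges has $O(M+K/\eta)$ edges.

On a selected $U$, the definition and disjointness of $J_i$ and $J_j$ give $\|g'-g_0'\|\le\theta$. Also $\|g_0'-f'\|\le\kappa(W)\le\theta$, and $g=f$ at $a$ and $b$. By (2), $\|g(s_k)-f(s_k)\|\le6r_k$ for $s_k\in U$. All remaining knot intervals are flat. Therefore

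$$S(g)\le\big((1+\eta)^2+98/M\big)S(f)\le(1+3\eta)S(f).$$

Finally, $\|g_0'\|\ge3/4$ on $U$. By (P), each of the at most three edges in $U$ changes direction by at most $3\theta$. The total increase in turn is at most $\sum18\theta\le36K/(M\eta)\le\eta K$. □

**Definition 2:** A *data subspace of order $q$* is the linear span of at most $q$ data points and the first $\min(q,d)$ coordinate vectors.

Orthogonal projection can increase turn, so we move polygons into data subspaces by isometries. The greedy step in the next proof is a variant of the adaptive sampling in [9].

**Lemma 3:** Let $H$ be a linear subspace of dimension at most $m$, where $m\ge1$. Let $p_k\in H$ for $k\in I\subset\{1,\dots,n\}$, and let $A$ consist of at most four data points. There is an orthogonal map $Q$ that fixes each point of $A$, maps $H$ into a data subspace of order $q=O(m^5/\eta^2)$, and satisfies

$$\sum_{k\in I}\|x_k-Qp_k\|^2\le(1+\eta)D,\qquad D=\sum_{k\in I}\|x_k-p_k\|^2.$$

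*Proof:* For a subspace $E$, let a tilde denote projection onto $E^\perp$. We first find $E\supset A$, spanned by $O(m^5/\eta^2)$ data points, such that

$$\sum_{k\in I}\langle\tilde x_k,\tilde p_k\rangle\le\eta D/2. \tag{3}$$

If $D=0$, take the span of $A$ and a basis chosen from the points $p_k=x_k$.

Suppose that $D>0$, and put $w_k=(\|x_k-p_k\|^2+D/|I|)^{1/2}$. From the vectors $p_k/w_k$, choose a basis of their span with the largest volume. By Cramer's rule, each $p_k/w_k$ is a combination of these basis vectors with coefficients in $[-1,1]$. Let $E$ be spanned by $A$ and the data points with the chosen indices. Then $\|\tilde p_k\|\le mw_k$, so

$$\Phi:=\sum_{k\in I}\|\tilde p_k\|^2\le2m^2D,\qquad \sum_{k\in I}\|\tilde x_k\|^2\le2\Phi+2D\le6m^2D.$$

Both bounds persist as $E$ grows.

Adding a point $x_k\notin E$ to $E$ lowers $\Phi$ by $\sum_l\langle\tilde p_l,\tilde x_k\rangle^2/\|\tilde x_k\|^2$. The matrix $\Gamma=(\langle\tilde p_l,\tilde x_k\rangle)_{l,k\in I}$ has rank at most $m$, so its squared Frobenius norm is at least $(\operatorname{tr}\Gamma)^2/m$. Average over $k$ with weights $\|\tilde x_k\|^2$. If (3) fails, some $k$ lowers $\Phi$ by at least

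$$\frac{(\eta D/2)^2}{m\cdot6m^2D}=\frac{\eta^2D}{24m^3}.$$

Thus (3) holds after at most $48m^5/\eta^2$ additions.

Choose $q=O(m^5/\eta^2)$ so that at most $q-m$ data points have been used. Let $F$ be the data subspace of order $q$ that they determine. Either $F=R^d$ or $\dim F\ge\dim E+m$. In both cases, some orthogonal map $T$ of $E^\perp$ sends the projection of $H$ into $F\cap E^\perp$. Let $Q_\pm$ be the identity on $E$ and $\pm T$ on $E^\perp$. The average over the two signs of $\sum_{k\in I}\|x_k-Q_\pm p_k\|^2$ is $D+2\sum_{k\in I}\langle\tilde x_k,\tilde p_k\rangle$. By (3), one of the signs works. □

For a polygon $g$, let $S^\circ(g)$ be the sum of the squared distances from the data to their nearest vertices of $g$.

**Lemma 4:** In time $(n/\zeta)^{\mathrm{poly}((K+1)/\eta)}b^{O(1)}$, one can list sets $V$ of rational points, each of size at most $(n/\zeta)^{\mathrm{poly}((K+1)/\eta)}$, with the following property. For every polygon $f$ with $\kappa(f)\le K$, there is a polygon $g$ with at most $n$ vertices, all in one listed set, such that

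$$\kappa(g)\le(1+\eta)K+8\zeta,\qquad S^\circ(g)\le(1+5\eta)^2S(f).$$

If the exponents are allowed to depend on $d$, the first bound can be replaced by $K+8\zeta$.

*Proof:* Apply Lemma 2, and divide the resulting polygon into pieces that overlap in their anchors. Each piece contains at most two anchors and has $m=O((K+1)/\eta^2)$ vertices. Assign each data point to one piece containing a nearest point to it.

Apply Lemma 3 to each piece, with $H$ the span of its vertices and $A$ the endpoints of its anchors. The rotated pieces still agree on the anchors. Every pair of consecutive edges belongs to one piece, so all angles are preserved. We obtain a polygon $h$ with

$$\kappa(h)\le(1+\eta)K,\qquad S(h)\le(1+5\eta)S(f),$$

each point of which lies in a data subspace of order $q=\mathrm{poly}((K+1)/\eta)$. For the last assertion of the lemma, take instead $h=f$ and $q=d$.

List the data set itself as one of the sets $V$. We may assume that the data are not all equal. Let $\sigma$ and $D$ be the least and greatest distances between distinct data points. Two extreme cases need only this set.

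- If $S(f)\ge nD^2$, take the constant curve at $x_1$.
- If $S(f)\le(\zeta\sigma/n)^2$, join the distinct data points in the order of their nearest points on $f$. Each edge has length at least $\sigma$ and differs by at most $2\zeta\sigma/n$ from the corresponding edge of a polygon inscribed in $f$. By (P), the turn is at most $K+8\zeta$, while $S^\circ=0$.

In the remaining case, $\rho^2\le S(f)<4\rho^2$ for some power of two $\rho\in[\zeta\sigma/(2n),\sqrt nD]$. We list one set for each such $\rho$. Put $\lambda=\eta\rho/n$ and $\mu=\zeta\lambda/(qn)$. In each data subspace of order $q$, take the lattice generated by an orthogonal rational basis with lengths in $(\mu/2,\mu]$. Such a basis is obtained by Gram–Schmidt orthogonalization and rescaling by powers of two. The covering radius of the lattice in its subspace is at most $\zeta\lambda/n$.

Let $V_\rho$ consist of all these lattice points within $4\rho$ of a data point. Then

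$$|V_\rho|\le n(n+1)^q\big(1+16qn^2/(\eta\zeta)\big)^{2q},$$

and the sets can be enumerated in the stated time.

Choose nearest points on $h$ to the data. Each is within $3\rho$ of its data point. Scan them along $h$, keeping the first one and then each one at distance at least $\lambda$ from the last one kept. Move the kept points to $V_\rho$, by at most $\zeta\lambda/n$ each, and let $g$ join them in order. By (P), $\kappa(g)\le\kappa(h)+8\zeta$. Each of the original nearest points is within $2\lambda$ of a vertex of $g$. Hence

$$\sqrt{S^\circ(g)}\le\sqrt{S(h)}+2\lambda\sqrt n\le(1+5\eta)\sqrt{S(f)}.\qquad\square$$

It remains to optimize over the exponentially many polygons with vertices in a given set $V$. We begin by finding spheres that a polygon approaches only near a bounded number of its points.

**Lemma 5:** Let $f$ be a polygon parametrized by arc length, with $\kappa(f)\le K$. For any $z\in R^d$ and $\ell>0$, there are a radius $R\in[\ell,2\ell]$ and a set $Z$ of $O((K+1)^2)$ parameters such that

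$$\operatorname{dist}(s,Z)\le C_1\,\big|\|f(s)-z\|-R\big|\quad\text{for all }s. \tag{4}$$

Here $C_1=12/\gamma^2$, where $\gamma=1/(250(K+1))$.

*Proof:* Put $h(s)=\|f(s)-z\|$. Cut $f$ into at most $K/\gamma+1$ arcs of turn at most $\gamma$, and place in $Z$ a minimizer of $h$ on each arc. Lemma 1b) gives $\operatorname{dist}(s,Z)\le4h(s)$.

Cut the parameter interval further at all multiples of $\gamma\ell$. Call a resulting closed interval *relevant* if $\ell/2\le h\le3\ell$ somewhere on it. By Lemma 1c) applied to $B(z,4\ell)$, the number of relevant intervals is at most

$$16(K+1)/\gamma+1+K/\gamma\le17(K+1)/\gamma.$$

On a relevant interval, $h\ge\ell/4$. The unit vector $(f-z)/h$ therefore varies by at most $4\gamma$, and $h'=\langle f',(f-z)/h\rangle$ varies by at most $5\gamma$.

Call a relevant interval *slow* if $|h'|\le5\gamma$ somewhere on it. Its image under $h$ has length at most $10\gamma^2\ell$. The closed $\gamma^2\ell$-neighborhoods of these images have total length at most $204(K+1)\gamma\ell<\ell$. Choose $R\in[\ell,2\ell]$ outside all of them.

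On each remaining relevant interval, $h$ is monotone and $|h'|\ge5\gamma$. Add to $Z$ the minimizer of $|h-R|$ on that interval. If $|h(s)-R|\le\gamma^2\ell$, then $s$ lies in such an interval, and $\operatorname{dist}(s,Z)\le|h(s)-R|/(5\gamma)$. Otherwise $h(s)\le3|h(s)-R|/\gamma^2$, and (4) follows from the first paragraph. □

**Definition 3:** Put $M=\lceil12(K+1)\rceil$. Choose an integer $m\le4MK+1$ and the following objects:

- closed balls $D_1,\dots,D_m$ centered in $V$;
- vectors $u_1,\dots,u_m$, each a nonzero difference of two points of $V$, rescaled by a power of two to have norm in $[1,2)$;
- vectors $w_1,\dots,w_m$, each a combination of the $u_i$ with coefficients in $\{-1,0,1\}$.

The $j$th *cell* is $\Omega_j=D_j\setminus\bigcup_{i<j}D_i$. List the data cell by cell, and within $\Omega_j$ in increasing order of $\langle w_j,\cdot\rangle$. Data outside all cells come last, and ties are broken by index. An order obtained in this way is a *sweep order*.

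Balls with a given center cut out at most $n+1$ subsets of the data. Consequently, there are at most $(n|V|)^{\mathrm{poly}(K+1)}$ sweep orders, and they can be enumerated.

**Lemma 6:** Let $f$ be a nonconstant polygon with vertices in $V$ and $\kappa(f)\le K$. Assign a vertex $p_k$ of $f$ to each $x_k$, and put $r_k=\|x_k-p_k\|$. For every $\delta>0$, there are a sweep order and a division of $f$, at vertices, into at most $K/\delta+O((K+1)^4)$ blocks of turn at most $\delta$, with the following property. Each block $P$ can be oriented and given edges $e_P(k)$, $1\le k\le n$, so that:

a) $e_P(k)$ never moves backward along $P$ as $k$ runs through the sweep order;

b) if $p_k$ is a vertex of the block $P$, some endpoint of $P$ or of $e_P(k)$ is within $C_1r_k$ of $p_k$.

Repeated visits of $f$ to the same point are regarded here as different vertices.

*Proof:* Parametrize $f$ by arc length. Cut it into $m\le4MK+1$ arcs of turn at most $1/(4M)$. Number them $A_1,\dots,A_m$ so that their lengths satisfy $\ell_1\le\dots\le\ell_m$. Let $z_j$ be the first vertex of $A_j$, and let $u_j$ be its first edge vector, rescaled as in Definition 3.

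Apply Lemma 5 to $f$, $z_j$, and $\ell_j$. This gives a ball $D_j=B(z_j,R_j)$ containing $A_j$. Call the parameters in all the resulting sets $Z$ *marks*. There are $O((K+1)^4)$ marks.

If $A_i$ meets $\Omega_j$, then $i\ge j$, since $A_i\subset D_i$. Thus $A_i$ has a subarc of length $\ell_j$ in $B(z_j,3\ell_j)$. By Lemma 1c), at most $M$ arcs meet $\Omega_j$.

We choose a direction transversal to all these arcs by Bang's argument [16]. Let $w_j=\sum_i\sigma_iu_i$ be a signed sum of their vectors with the largest norm. Changing one sign shows that $\sigma_i\langle w_j,u_i\rangle\ge\|u_i\|^2\ge\|u_i\|$. Since $\|w_j\|\le2M$,

$$\sigma_i\langle w_j,f'\rangle\ge1-\frac{2M}{4M}=\frac12\quad\text{on each }A_i\text{ meeting }\Omega_j. \tag{5}$$

Cut $f$ at the ends of the arcs $A_i$ and at both ends of every closed edge containing a mark. Make at most $K/\delta$ further cuts to bring the turn of each block down to $\delta$. For a block consisting of one edge, a) and b) are trivial.

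Any other block $P$ contains no mark. By (4), it meets none of the spheres $\partial D_i$, so it lies in one cell $\Omega_j$. By (5), we may orient it so that $\langle w_j,\cdot\rangle$ increases at speed at least $1/2$.

For $x_k\in\Omega_j$, let $y_k$ be the point of $P$ at which $\langle w_j,\cdot\rangle$ is closest to $\langle w_j,x_k\rangle$, and let $e_P(k)$ be the first edge containing $y_k$. Use the first edge of $P$ for data listed before this cell, and the last edge for data listed after it. This gives a).

Now let $p_k$ be a vertex of $P$. If $x_k\in\Omega_j$, then

$$|\langle w_j,y_k-p_k\rangle|\le|\langle w_j,x_k-p_k\rangle|\le2Mr_k.$$

The arc from $y_k$ to $p_k$ thus has length at most $4Mr_k\le C_1r_k$, and it contains an endpoint of $e_P(k)$.

If $x_k\notin\Omega_j$, some ball $D_i$ contains exactly one of $x_k$ and $p_k$. Then $p_k$ is within $r_k$ of $\partial D_i$. By (4), there is a mark within arc length $C_1r_k$ of $p_k$. An endpoint of $P$ lies between them, which proves b). □

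We next need to estimate the distance to a block from only two of its vertices. For $0<\delta\le1/4$, define the *charge*

$$c(x;u,v)=\min_{y\in[u,v]}\big(\|x-y\|+3\delta\|y-u\|\big).$$

**Lemma 7:** Let $u$ and $v$ lie on a polygon $P$ of turn at most $2\delta$, and let $p$ lie on $P$ between them. Then

$$\sqrt{\Delta(x,P)}\le c(x;u,v)\le\|x-p\|+6\delta\|p-u\|.$$

*Proof:* The polygon is injective, so the case $u=v$ is immediate. Otherwise, orient it from $u$ to $v$. Any two edges make an angle at most $2\delta$, and $v-u$ is a nonnegative combination of edges. Hence every edge makes an angle at most $2\delta$ with $v-u$. The arc from $u$ to $v$ is therefore a graph over $[u,v]$, with slope at most $\tan2\delta\le3\delta$. If $p'$ is its point over $y$, then

$$\|p'-y\|\le3\delta\|y-u\|\le3\delta\|p'-u\|.$$

Both inequalities follow from the triangle inequality. □

**Lemma 8:** Given $V$, one can compute a polygon $g$ with $\kappa(g)\le K+\zeta$ such that

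$$S(g)\le(1+\eta)^3S^\circ(f)$$

for every polygon $f$ with $\kappa(f)\le K$ and at most $n$ vertices, all in $V$. The time is $(n|V|/\zeta)^{\mathrm{poly}((K+1)/\eta)}$ times a polynomial in the bit length of the points.

*Proof:* Constant curves in $V$ are tried separately. Put $\delta=\eta/(6C_1)$ and $\omega=\min(\delta,\zeta)/(2n)$. Let $N$ be the bound on the number of blocks in Lemma 6.

For every angle $\phi$ determined by three points of $V$, fix a *rounded angle* that is a multiple of $\omega$ in $[\phi,\phi+2\omega]$. Replace every charge $c$ that is needed by a rational in $[c,(1+\eta)c]$. These numbers are computable in polynomial time. In particular, a charge is a one-dimensional convex minimum lying between $3\delta\|x-u\|$ and $\|x-u\|$.

A *skeleton* specifies a sequence of at most $N$ blocks by giving, for each block, its first and last directed edges and whether it is traversed forward or backward in the whole curve. Consecutive blocks must have matching endpoints. A skeleton determines the angles at the junctions between blocks.

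For each skeleton and each sweep order, form a directed graph as follows. A state records the number of data points read and, for each block, a current directed edge and a counter. Counters are multiples of $\omega$ in $[0,2\delta]$. In the initial state no data have been read, the current edges are the first edges, and the counters are zero. There are two kinds of move.

- *Advance a block.* Replace its current edge $(u,v)$ by $(v,v')$, where $v'\in V\setminus\{v\}$, and add the rounded angle to its counter. This move costs zero.
- *Read the next data point $x$.* The cost is the square of the least rounded charge $c(x;u,v)$. Here $v$ ranges over the endpoints of the blocks, and $u$ over the endpoints of the same block and of its current edge.

A state is final if all data have been read, the current edges are the last edges, and the counters and rounded junction angles sum to at most $K+\zeta$.

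Any path from the initial state to a final state draws blocks of turn at most $2\delta$. They join to form a polygon $g$ of turn at most $K+\zeta$. By the first inequality of Lemma 7, $S(g)$ is at most the cost of the path.

Conversely, let $f$ be as in the statement, and let $p_k$ be a nearest vertex to $x_k$. Use the sweep order and blocks of Lemma 6. Before reading $x_k$, advance every block $P$ to $e_P(k)$. At the end, advance all blocks to their last edges. Rounding adds at most $2n\omega=\min(\delta,\zeta)$ to the sum of all angles, so this is a valid path to a final state.

In a block containing $p_k$, an allowed point $u$ is within $C_1r_k$ of $p_k$. Moreover, $p_k$ lies between $u$ and one endpoint $v$ of that block. Lemma 7 gives $c(x_k;u,v)\le(1+\eta)r_k$. If the charges are computed to within the factor $\sqrt{1+\eta}$, which is no harder, the path costs at most $(1+\eta)^3S^\circ(f)$.

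There are at most $N(2|V|^4)^N$ skeletons, and each graph has at most $(n+1)\big(|V|^2(1+2\delta/\omega)\big)^N$ states. Since $N=\mathrm{poly}((K+1)/\eta)$, a shortest-path computation in each graph gives the result. □

*Proof (of Proposition 1):* Take $\eta=\zeta=\epsilon/(30(K+1))$. Apply Lemma 8, with turn bound $(1+\eta)K+8\zeta$, to every set listed in Lemma 4. Keep the output with the least value of $S$. Its turn is at most $(1+\eta)K+9\zeta\le K+\epsilon$. For every polygon $f$ of turn at most $K$, its distortion is at most

$$(1+\eta)^3(1+5\eta)^2S(f)\le e^{13\eta}S(f)\le(1+\epsilon)S(f).$$

Taking the infimum over $f$ gives (1). Finally, replace the output by the polygon inscribed at nearest points to the data. This leaves at most $n$ vertices and increases neither turn nor distortion.

For fixed $d$, use the last assertion of Lemma 4 and apply Lemma 8 with turn bound $K+8\zeta$. The output has turn at most $K+9\zeta$, where $\zeta\le\eta$ is now arbitrary. □

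## IV. Hardness Results

In this section, $d$ is part of the input, and algorithms output polygons with rational vertices. At $K=0$, the problem is an eigenvector computation. Every positive bound on the turn behaves differently.

**Proposition 2:** Fix a rational $K>0$. Unless P = NP, no algorithm achieves (1) in time polynomial in the input length and $1/\epsilon$.

*Proof:* We reduce from the problem of deciding whether a graph on $\nu$ vertices has an independent set of size greater than $t$, where $1\le t\le\nu$. We may assume that $\nu$ is large. Constants in this proof may depend on $K$.

We start with the standard quadratic formulation of this problem. Let $A$ be the adjacency matrix and $J$ the all-ones matrix. The Motzkin–Straus theorem [17] states that the minimum of $a^T(I+A)a$ over probability vectors is the reciprocal of the independence number. Put

$$G=\nu^2I+J-t(I+A).$$

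The maximum of $a^TGa$ over nonnegative unit vectors is at most $\nu^2$ if the answer is no. If the answer is yes, it is at least $\nu^2+1$, as the normalized indicator of an independent set shows.

The matrix $G$ is the sum of $J$, $t$ times the graph Laplacian, and a diagonal matrix of nonnegative integers. It is therefore the Gram matrix of explicit $\{0,\pm1\}$-vectors of polynomial dimension. Divide these vectors by $10\nu$ to obtain $y_1,\dots,y_\nu$, each of norm at most $1/10$. Let

$$Y=\sum_k\|y_k\|^2,\qquad \Lambda=\max_{\|u\|=1}\sum_k\langle y_k,u\rangle_+^2=\max_{a\ge0,\ \|a\|=1}\Big\|\sum_ka_ky_k\Big\|^2.$$

It suffices to distinguish $\Lambda\le1/100$ from $\Lambda\ge(1+\nu^{-2})/100$.

*The instance.* We add heavily repeated points that use up all but a small amount $\alpha$ of the turn. Put

$$\alpha=\nu^{-2},\qquad h=\epsilon=\nu^{-8},\qquad W=\nu^{33},\qquad \xi=2\nu^{-16}.$$

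Fix $m\ge3$ with $K/(m-1)\le1/2$, and let $\phi=(K-\alpha)/(m-1)$. In $m$ new coordinates, choose unit vectors with $\langle u_i,u_j\rangle=(\cos\phi)^{|i-j|}$. Consider the polygon $v_0,\dots,v_m$ that ends at $v_m=0$ and has edge vectors $u_1,\dots,u_{m-1},(m+3)u_m$. Its turn is $K-\alpha$.

For each $i$, place a *cluster* of $T$ equally spaced *pins* on $v_{i-1}+[1/3,2/3]u_i$, where $T>16(K+2)(m+1)$ is fixed. Distinct clusters are at least $1/3$ apart. Place two further pins at $-hu_m$ and $0$. The data are the points $y_k$ and $W$ copies of each pin, rounded to a rational point within $1/W$.

Let $u$ attain $\Lambda$, and extend the polygon from the origin in direction $u_m\cos\alpha+u\sin\alpha$. This curve has turn $K$, so

$$S_K^*\le Y-\Lambda\sin^2\alpha+O(1/W). \tag{6}$$

*The shape of the output.* Let $g$ satisfy (1). Then $S(g)\le\nu$, so $g$ passes within $\xi$ of every pin. Choose one such visit for each pin in the clusters. By Lemma 1c), the polygon inscribed at these visits has length at most $4(K+2)(m+1)$. Each cluster must therefore have two consecutive visits, since otherwise that length would be at least $T/4$. Call these visits $a_i,b_i$. The direction of the chord $a_ib_i$ is within $O(\xi)$ of $\pm u_i$.

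Let $\Gamma$ be the polygon inscribed at all the $a_i,b_i$. Its turn between two successive chosen chords is at least $\phi-O(\xi)$. It exceeds $\phi$ by a positive constant unless the two clusters are adjacent. Since $\kappa(\Gamma)\le(m-1)\phi+o(1)$, the clusters occur in the order $1,\dots,m$, after reversing $g$ if necessary. Each of the $m-1$ transitions then has turn at most $\phi+o(1)$. The connecting edge $b_ia_{i+1}$ is within angle $\phi+o(1)$ of both $u_i$ and $u_{i+1}$, so all the chords have sign $+$.

We claim that $g$, up to $b_m$, stays at distance at least $1/4$ from the origin. Inserting in $\Gamma$ a point $z$ of $g$ between $a_1$ and $b_m$ affects at most two transitions. The turning angle at $z$ is thus at most $2\phi+o(1)<\pi/2$. It follows that $z$ is within distance 2 of a vertex of $\Gamma$, hence within $m+2$ of $v_{m-1}$, and so $\|z\|\ge1$. If instead $z$ precedes $a_1$, then $a_1-z$ makes an angle $o(1)$ with $u_1$. In that case, $\langle-z,u_1\rangle\ge\langle-a_1,u_1\rangle\ge1/4$. This proves the claim.

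The nearest points to the $y_k$ therefore lie after $b_m$. The polygon consisting of the chord $a_mb_m$ and the rest of $g$ has turn at most

$$\alpha'=\alpha+\epsilon+O(\xi).$$

It passes through a point $p$ within $\xi$ of $-hu_m$, and then through a point $o$ within $\xi$ of $0$. Replace the arc from $p$ to $o$ by its chord. This does not increase turn, and it changes distances by $O(h)$. The unit direction $e$ of this chord is within $O(\xi/h)=O(h)$ of $u_m$.

*The distortion of the output.* Let $c_l$ be the jumps of the unit tangent of this last polygon, so that $\sum_l\|c_l\|\le\alpha'$. Its point $z(s)$ at signed arc length $s$ from $o$ satisfies

$$z(s)-o=se+\sum_l\lambda_l(s)c_l,\qquad 0\le\lambda_l(s)\le|s|,\qquad \|z(s)-o\|\ge|s|\cos\alpha'.$$

Put $\beta_k=\sum_l\langle c_l,y_k\rangle_+$. Since $y_k\perp u_m$, we have $\langle z(s)-o,y_k\rangle\le|s|(\beta_k+O(h))$. Minimizing the resulting quadratic in $|s|$ gives

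$$\Delta(y_k,g)\ge\|y_k\|^2-\beta_k^2/\cos^2\alpha'-O(h).$$

Minkowski's inequality gives $\sum_k\beta_k^2\le\Lambda\alpha'^2$. Together with (1) and (6), this yields

$$Y-S(g)=\Lambda\nu^{-4}+O(\nu^{-7}).$$

The main terms in the two cases differ by at least $\nu^{-6}/100$. Computing $S(g)$ therefore decides the instance. □

For bounded length, even a fixed $\epsilon$ is out of reach. This is a direct consequence of the known hardness of short tours, and the embedding below follows Trevisan [12].

**Proposition 3:** There is an $\epsilon_0>0$ with the following property. Unless P = NP, no polynomial-time algorithm, given points in the unit ball of $R^d$, always outputs a polygon of length at most $1+\epsilon_0$ whose distortion is within a finite factor of the least distortion for length at most 1.

*Proof:* By [18] and [19], there are constants $q\ge2$ and $c>0$ for which the following problem is NP-hard. Given $\nu$ cities with distances 1 and 2, where the pairs at distance 1 form a graph of degree at most $q$, find a tour within a factor $1+c$ of the shortest.

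Represent each city by its edge-incidence vector, padded with private coordinates to have exactly $q$ ones. Adjacent cities are then at distance $a=\sqrt{2q-2}$, and other pairs at distance $a'=\sqrt{2q}$. An ordering with $j$ nonadjacent consecutive pairs gives a polygon of length $L_j=(\nu-1)a+j(a'-a)$. Let $j^*$ be the least attainable $j$.

For each $j<\nu$, scale the points by a rational factor between $1/((1+\epsilon_0)L_j)$ and $1/L_j$, and run the supposed algorithm. For large $\nu$, the scaled points lie in the unit ball. When $j=j^*$, the least distortion is zero, so the output visits every point. Its order of first visits has $j'$ nonadjacent pairs, where $L_{j'}\le(1+\epsilon_0)^2L_{j^*}$. For $\epsilon_0\le1$, this gives

$$j'\le j^*+3\epsilon_0\nu a'/(a'-a).$$

Closing this order gives a tour of cost at most $\nu+j'+1$, while every tour costs at least $\nu+j^*$. For small $\epsilon_0$ and large $\nu$, the ratio is less than $1+c$. □

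## V. A Learning Result

Let $X_1,\dots,X_n$, with $n\ge2$, be independent copies of a random vector $X$ with $E\|X\|^2<\infty$. Fix a rational $R>0$, and put $\beta(R)=E[\|X\|^2 1_{\{\|X\|>R\}}]$.

Discard the observations outside $B_R$. Round the others to rational points of $B_R$, with error at most $R/n$, and let $f_n$ be the output of Proposition 1. If fewer than two observations remain, use the constant curve at the remaining point, or at the origin if there is none. For fixed $K$ and $\epsilon$, the time is polynomial in $n$, $d$, and the bit length of $R$.

**Proposition 4:** The curve $f_n$ has turn at most $K+\epsilon$, and for an absolute constant $C$,

$$E[\Delta(f_n)]\le(1+\epsilon)\Delta_K^*+CR^2\left(\frac{(K+1)d\log n}{n}\right)^{1/3}+36\beta(R). \tag{7}$$

If $K>0$, $\epsilon$, and $d$ are fixed, the same bound can be attained in polynomial time by a curve of turn at most $K$.

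*Proof:* Suppose that $n'$ observations are retained. The constant curve at the origin gives $S_K^*\le n'R^2$. A polygon with $S\le2n'R^2$ passes within $\sqrt2R$ of some retained point, so its nearest points to all the retained points lie in $B_{5R}$. By the last step of the algorithm, $f_n$ therefore belongs to the class $\mathcal F$ of polygons in $B_{5R}$ with turn at most $K+1$.

Undoing the rounding changes $S(f_n)/n$ by $O(R^2/n)$. The same holds for $S_K^*/n$, since $\sqrt{S_K^*}$ is 1-Lipschitz in the Euclidean norm of the data array. We may thus work with the original observations.

We use a covering argument as in [2], [3]. Let $0<t\le1$, and take a $tR$-net of $B_{5R}$ with at most $(11/t)^d$ points. By Lemma 1c), every $f\in\mathcal F$ is within Hausdorff distance $2tR$ of a set of $O((K+1)/t)$ net points. On $B_R$, the two squared-distance functions are bounded by $36R^2$ and differ by at most $24tR^2$. Hoeffding's inequality and a union bound give

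$$E\sup_{f\in\mathcal F}\left|E[\Delta(X,f)1_{B_R}(X)]-\frac{S(f)}n\right|=O\left(R^2t+R^2\sqrt{\frac{(K+1)d\log(11/t)}{tn}}\right).$$

Moreover, $E[S_K^*/n]\le\Delta_K^*$, and $\Delta(x,f_n)\le36\|x\|^2$ outside $B_R$. Taking $t=((K+1)d\log n/n)^{1/3}$ proves (7). If this value exceeds 1, (7) follows from $\Delta(f_n)\le36R^2+36\beta(R)$.

For the last assertion, put $\zeta=K/((K+1)^2n)$ and use the fixed-dimension algorithm with turn bound $K-\zeta$ and allowance $\zeta$. As above, $S_K^*$ is approached by polygons in $B_{5R}$, which have length $O((K+1)R)$. An angle of such a polygon can be lowered by $\psi$ by rigidly rotating the rest of the polygon about that vertex. This preserves the other angles and moves each point by $O(\psi(K+1)R)$. Lowering the angles by at most $\zeta$ in total thus moves each point by $O(R/n)$. Hence $S_{K-\zeta}^*/n\le S_K^*/n+O(R^2/n)$, and the preceding argument applies. □

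If $\beta(R)\le R^{-\alpha}$, take $R$ of order $(n/\log n)^{1/(6+3\alpha)}$. For fixed $K$ and $d$, the last two terms of (7) are then $O((\log n/n)^{\alpha/(6+3\alpha)})$. This is the exponent obtained in [3] by exact empirical minimization. We do not claim that it is the best statistical rate.

## VI. Conclusion

For every fixed bound on the turn, principal curves can be approximated and learned in time polynomial in the sample size and the dimension, with arbitrarily small fixed allowances in turn and in relative distortion. Unless P = NP, a bound on length admits no such approximation scheme. This gives a computational reason, in addition to the inclusion of principal components, for preferring the definition in [3].

Three questions remain open here. We do not know whether the dependence on $K$ and $\epsilon$ can be moved out of the exponent of $n$. We do not know whether the allowance in turn can be made inverse polynomial in high dimension while the factor $1+\epsilon$ stays fixed. Finally, Proposition 2 uses unbounded dimension, so it leaves open the possibility of a fully polynomial scheme in fixed dimension.
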